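\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{A Short Consistency Proof for\\ Tree Boosted Varying Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the consistency theorem of Zhou and Hooker for tree boosted varying coefficient models, together with a correction that the theorem needs. One boosting iteration is a linear contraction, so sampling errors add up over iterations without being amplified. This replaces the exponential recursion in the original proof and allows polynomially many iterations. The same contraction inequality yields the convergence of the population iteration, which the original proof takes from the literature. We show by example that this last step, and the theorem itself, are false under the printed hypotheses. We therefore add one condition, that the terminal nodes which fit well are not a negligible part of their trees.
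\end{abstract}

\section{Introduction}
In this paper we revisit the consistency of gradient boosted trees \citep{friedman2001} as estimators in the varying coefficient model \citep[VCM:][]{hastie1993}
$$
Y = f(X,Z)+\epsilon, \qquad f(x,z)=\beta^0(z)+\sum_{j=1}^p\beta^j(z)x^j .
$$
The tree boosted VCM of \citet{zhou2019} adds one decision tree to each of the $p+1$ coefficients at every iteration. Their main result, Theorem 3.1, states that the estimate $\hat\beta_B$ obtained after $B$ iterations on $n$ observations satisfies
\begin{equation}
\label{eqn:goal}
\E_{(x^*,z^*)}\left[|\hat\beta_B(z^*)^Tx^*-f(x^*,z^*)|^2\right]=o_p(1),\qquad n\to\infty,
\end{equation}
at an independent test point $(x^*,z^*)$.

Their proof has two parts. The first compares the fit with a population iteration that uses the same trees. It relies on Donsker theory, a supremum bound that doubles at each iteration, and a recursion that ties each error to all earlier ones. We prove this part under the original hypotheses with none of these tools. We apply the population step to the \emph{sample} remainder, so that only the error of a single step has to be estimated. Since the population step is a contraction, the total error is at most the sum of the single step errors.

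The second part asserts, by reference to \citet{buhlmann2002}, that the population remainder tends to zero. This does not follow from the printed hypotheses, which constrain the fit of only one terminal node per iteration. In fact they can all hold while (\ref{eqn:goal}) fails, so \emph{the theorem cannot be proved exactly as printed}. We add one condition, (W) below, and prove the second part directly. With the usual form of the greedy condition, trees of fixed depth, and the nondegeneracy assumption made in the lemmas of Zhou and Hooker, (W) says only that $B\to\infty$.

\subsection{Boosting and Consistency}
The comparison with a population iteration is due to \citet{buhlmann2002,buhlmann2006}. Writing $L^2$ boosting in terms of linear operators goes back to \citet{buhlmann2003}, and controlling the sampling error through the absolute sum of the coefficients is familiar from \citet{zhang2005}. Summing the local errors of a stable iteration is a standard device of numerical analysis. Among later papers, \citet{zakrisson2024} refer to Zhou and Hooker for consistency, and \citet{delong2026} study convergence on the training sample. We know of no other proof of (\ref{eqn:goal}). Our statements concern the 2019 text, which we have not compared with the journal version \citep{zhou2022}.

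\subsection{Trees and Greedy Approximation}
Population boosting with one basis function per iteration is matching pursuit \citep{mallat1993}. Our treatment of it adapts two known ideas. \citet{jones1987} bounds the remainder by pairing it with the earlier updates. \citet{temlyakov2000} combines this with Hardy's inequality to prove convergence when step $k$ attains a fraction $t_k$ of the best correlation and $\sum_k t_k/k=\infty$; see \citet{spivak2026} for a recent account. For monotone $t_k$ and general dictionaries this condition is also necessary \citep{livshits2001}. Our (W) is its analogue for trees. We need a bound that holds uniformly over sequences of whole trees, because the trees change with $n$.

Section 2 describes the algorithm and Section 3 states the lemmas and the theorem. Section 4 gives the counterexample and Section 5 an alternative repair. All proofs of the numbered statements are in the appendix.

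\section{Tree Boosted Varying Coefficient Models}
\subsection{Notations}
Let $X=(X^0,\dots,X^p)$ with $X^0=1$, and let $Z$ take values in the action space $\mathbb{A}\subseteq\mathbb{R}^d$. Write $P$ for the law of $(X,Z,Y)$ and $P_n$ for the empirical law of $n$ independent copies. Then $Pu$ and $P_nu$ denote integrals, and $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $L^2(P)$. The training data are held fixed in these integrals.

Let $\mathcal{R}$ be the collection of rectangles $(a_1,b_1]\times\dots\times(a_d,b_d]$, possibly empty or unbounded. For $R\in\mathcal{R}$ and $j=0,\dots,p$ put
$$
h_R=I(z\in R),\qquad g_{R,j}=h_R\,x^j,\qquad P(R)=Ph_R,\qquad P_n(R)=P_nh_R,
$$
and let $\mathcal{G}$ be the set of all $g_{R,j}$. We take $0/0=0$.

\subsection{Boosting Framework}
Iteration $b=0,\dots,B-1$ builds one tree for each $j=0,\dots,p$. Each tree partitions $\mathbb{A}$ into at most $m=m(n)$ rectangles, by a rule that may depend on the data. We call $(R,j)$ a \emph{node} if $R$ is a terminal node of the $j$-th tree, and write $\mathcal{N}_b$ for the set of nodes of iteration $b$. Under $L^2$ loss with learning rate $\lambda$, the fit $\hat f_b(x,z)=\hat\beta_b(z)^Tx$ starts at $\hat f_0=0$ and evolves by
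\begin{equation}
\label{eqn:update}
\hat f_{b+1}=\hat f_b+\lambda\sum_{(R,j)\in\mathcal{N}_b}\hat c_{b,R,j}\,g_{R,j},
\qquad
\hat c_{b,R,j}=\frac{P_n[(Y-\hat f_b)g_{R,j}]}{P_n(R)} .
\end{equation}
The left side of (\ref{eqn:goal}) is $\|\hat f_B-f\|^2$.

\section{Tree Boosted VCM Asymptotics}
\subsection{Regression Setting}
We assume throughout that $Y=f(X,Z)+\epsilon$ with $\norm{f}<\infty$, and that
\begin{enumerate}[(E1)]
\item $|X^j|\le1$ for all $j$;
\item $\E[\epsilon\mid X,Z]=0$ and $\E\epsilon^2<\infty$.
\end{enumerate}
This includes the setting of Zhou and Hooker, where the noise is Gaussian with bounded variance.

\subsection{Decision Trees as Contractions}
The trees of iteration $b$ define a symmetric, positive semidefinite operator $T_b$ on $L^2(P)$, and these operators define the population remainders $r_b$ of Zhou and Hooker:
\begin{equation}
\label{eqn:pop}
T_bu=\lambda\sum_{(R,j)\in\mathcal{N}_b}\frac{\inner{u}{g_{R,j}}}{P(R)}\,g_{R,j},
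\qquad r_0=f,\qquad r_{b+1}=(I-T_b)r_b .
\end{equation}
Let $\hat T_b$ be defined in the same way from $P_n$. Then (\ref{eqn:update}) reads $Y-\hat f_{b+1}=(I-\hat T_b)(Y-\hat f_b)$. The first lemma sharpens their observation that remainders do not grow.

\begin{lemma}
\label{lemma:contract}
If $0<\lambda\le(p+1)^{-1}$, then for every $u\in L^2(P)$,
$$
\norm{(I-T_b)u}^2\le\norm{u}^2-\inner{u}{T_bu}\le\norm{u}^2 .
$$
The same holds for $\hat T_b$ in $L^2(P_n)$.
\end{lemma}

The second is a standard uniform law. The logarithm in it is harmless and permits a proof by counting.

\begin{lemma}
\label{lemma:uniform}
Let $\xi_n$ be the supremum of $|(P_n-P)(Vh_R)|$ over $R\in\mathcal{R}$ and $V\in\{YX^j,\,X^jX^k:0\le j,k\le p\}$. Then $\xi_n=O_p(\sqrt{\log n/n})$.
\end{lemma}

\subsection{Consistency}
We keep the numbering of the conditions in \citet{zhou2019}. Conditions on the trees need only hold with probability tending to one.
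\begin{enumerate}[(C1)]
\item The learning rate is a constant with $0<\lambda\le(p+1)^{-1}$.
\item Every node has $P_n(R)\ge q:=c_0n^{-1/4+\eta}$, for constants $c_0,\eta>0$.
\item $B=B(n)=o(\log n)$.
\item Fix $\nu\in(0,1)$ and $\theta\in\{1,2\}$. Every iteration $b<B$ has at least one \emph{good} node, meaning a node with $\norm{g_{R,j}}>0$ and
$$
\frac{|\inner{r_b}{g_{R,j}}|}{\norm{g_{R,j}}^\theta}\ge\nu S_b,
\qquad
S_b:=\sup_{g\in\mathcal{G},\,\norm{g}>0}\frac{|\inner{r_b}{g}|}{\norm{g}^\theta}.
$$
\item $f$ lies in the $L^2(P)$ closure of $\mathrm{span}(\mathcal{G})$.
\end{enumerate}
Zhou and Hooker print (C4) with $\theta=2$, whereas the usual greedy condition has $\theta=1$. We treat both at once. The first half of the argument uses neither.

\begin{lemma}
\label{lemma:track}
Under (C1) and (C2),
$$
\max_{b\le B}\|(f-\hat f_b)-r_b\|=O_p\left(B^2n^{-2\eta}\sqrt{\log n}\right).
$$
\end{lemma}

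For the second half, define the weight $\tau_b>0$ of the good nodes by
$$
\tau_b^2=m^{\theta-2}\sum_{(R,j)\in\mathcal{N}_b\text{ good}}\frac{\norm{g_{R,j}}^{2\theta}}{P(R)},
\qquad\text{and put}\qquad
H_B=\sum_{b<B}\frac{\tau_b}{b+1}.
$$
For ordinary tree boosting, where $p=0$, the number $\tau_b^2$ is the probability covered by the good nodes if $\theta=2$, and their number divided by $m$ if $\theta=1$.

\begin{lemma}
\label{lemma:greedy}
Let $f_0=\sum_i a_ig_i$ be a finite combination of elements of $\mathcal{G}$, and let $A=\sum_i|a_i|$. Under (C1), every sequence of trees satisfying (C4) has
$$
\norm{r_B}^2\le\norm{f}\norm{f-f_0}+\frac{2\norm{f}(A+\norm{f})}{\nu\sqrt{\lambda}\,H_B}.
$$
\end{lemma}

The condition we add is therefore
\begin{enumerate}
\item[(W)] $H_B\to\infty$ in probability as $n\to\infty$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Assume (C1)--(C3).
\begin{enumerate}[(a)]
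\item The conclusion (\ref{eqn:goal}) holds if and only if $\norm{r_B}=o_p(1)$.
\item If (C4), (C5) and (W) hold as well, then (\ref{eqn:goal}) holds.
\end{enumerate}
In both parts (C3) can be relaxed to $B=O(n^{\eta'})$ for some $\eta'<\eta$.
\end{theorem}

Condition (W) often reduces to $B\to\infty$, which the original statement leaves implicit. Recall the following condition, which Zhou and Hooker assume in the last two lemmas of their proof.
\begin{enumerate}
\item[(C6)] There is $\alpha_0>0$ with $\norm{g_{R,j}}\ge\alpha_0\norm{h_R}$ for all $R$ and $j$.
\end{enumerate}

\begin{corollary}
\label{cor:cases}
Under (C1)--(C5) with $B\to\infty$, the conclusion (\ref{eqn:goal}) holds in each of these cases.
\begin{enumerate}[(i)]
\item $\theta=1$, (C6) holds, and the trees have bounded depth or, more generally, $m=o(\log^2B)$.
\item $\theta=2$, (C6) holds, and the probabilities of the good nodes of each iteration sum to at least a constant $\pi_0>0$.
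\item $Z$ takes finitely many values.
\end{enumerate}
\end{corollary}

\section{A Counterexample}
Some hypothesis beyond (C1)--(C6) is unavoidable, whichever exponent is meant in (C4).

\begin{proposition}
\label{prop:counter}
Let $p\ge0$, $\lambda=(p+1)^{-1}$ and $\theta\in\{1,2\}$, and let $B\to\infty$ with $B=o(\log n)$. There are a model with Gaussian noise and $f\in\mathrm{span}(\mathcal{G})$, and a choice of trees, such that (C1)--(C6) hold almost surely for all large $n$, with any $\nu<1$ and $\eta<1/4$, and yet
$$
\|\hat f_B-f\|^2\ge\lambda^2/8-o_p(1).
$$
\end{proposition}

In the example the first tree contains a best possible node, but its other nodes leave about $\log n$ stripes in the remainder. Each later tree also contains a best possible node, but can separate only two pairs of stripes. The splits are prescribed, as the hypotheses allow. We do not decide whether the printed statement becomes true when the trees are also required to be grown by CART.

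\section{Selecting Whole Trees}
Another repair is to impose the greedy condition on whole trees. Let $\mathcal{C}$ be a family of $(p+1)$-tuples of trees, not depending on $b$, in which every pair $(R,j)$ with $P(R)>0$ occurs as a node. Identify each tuple with its operator $T$, and suppose that for all $b<B$,
$$
T_b\in\mathcal{C}\qquad\text{and}\qquad \inner{r_b}{T_br_b}\ge\nu^2\sup_{T\in\mathcal{C}}\inner{r_b}{Tr_b}.
$$
The proof of Lemma \ref{lemma:greedy} uses (C4) only through the three inequalities (\ref{eqn:three}). By (\ref{eqn:form}) they now hold with $s_b^2=\lambda^{-1}\sup_{T\in\mathcal{C}}\inner{r_b}{Tr_b}$ and $\tau_b=1$. With this condition in place of (C4), the conclusion (\ref{eqn:goal}) thus follows from (C1)--(C3), (C5) and $B\to\infty$. The sizes and the number of the nodes are then restricted only by (C2).

\section{Conclusion}
In this paper we derived the consistency of tree boosted VCM from one contraction inequality. Under $P_n$ it bounds the fitted coefficients. Under $P$ it keeps sampling errors from growing and makes the gains of the iterations summable. The comparison between sample and population holds under weaker conditions than the original ones, while the convergence of the population iteration needs more than one good node per iteration. Condition (W) is sufficient for that purpose, and we do not claim that it is necessary.

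\appendix
\section{Proofs}
We use three textbook inequalities, in which $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the data.
\begin{itemize}
\item Symmetrization \citep[Lemma 2.3.1]{vdv1996}: for a countable class of integrable functions $u$, we have $\E\sup_u|(P_n-P)u|\le\frac2n\E\sup_u|\sum_i\sigma_iu(X_i,Z_i,Y_i)|$.
\item The maximal inequality \citep[Section 2.5]{boucheron2013}: for $N$ vectors $v\in\mathbb{R}^n$ of Euclidean length at most $\ell$, we have $\E\max_v|\sum_i\sigma_iv_i|\le\ell\sqrt{2\log(2N)}$.
\item Hardy's inequality \citep[Theorem 326]{hardy1952}: for $y_b\ge0$, the averages $\bar y_b=(y_0+\dots+y_b)/(b+1)$ satisfy $\sum_b\bar y_b^2\le4\sum_by_b^2$.
\end{itemize}

\subsection{Proof of Lemma \ref{lemma:contract}}
\begin{proof}
Put $c_{R,j}=\inner{u}{g_{R,j}}/P(R)$. Each $z$ lies in exactly $p+1$ nodes and $|x^j|\le1$, so Cauchy--Schwarz gives
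$$
(T_bu)^2\le\lambda^2(p+1)\sum_{\mathcal{N}_b}c_{R,j}^2h_R\le\lambda\sum_{\mathcal{N}_b}c_{R,j}^2h_R .
$$
Integrating, $\norm{T_bu}^2\le\lambda\sum c_{R,j}^2P(R)=\inner{u}{T_bu}$. Now expand $\norm{u-T_bu}^2$. The argument applies to any probability measure, in particular to $P_n$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:uniform}}
\begin{proof}
There are finitely many $V$, each square integrable, so fix one. By dominated convergence we may restrict to rectangles with rational or infinite endpoints. Rectangles pick out at most $N=(n+1)^{2d}$ subsets of the sample. Given the data, there are thus at most $N$ vectors $(V_ih_R(Z_i))_{i\le n}$, each of length at most $(nP_nV^2)^{1/2}$. Symmetrization and the maximal inequality give
$$
\E\sup_R|(P_n-P)(Vh_R)|\le2\norm{V}\sqrt{2\log(2N)/n},
$$
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:track}}
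\begin{proof}
With probability tending to one, (C2) holds and $\xi_n\le q/2$. We work on this event, where every node has $P(R)\ge q/2$. Put $K=(P_nY^2)^{1/2}/q$.

By Lemma \ref{lemma:contract} under $P_n$, we have $P_n(Y-\hat f_b)^2\le P_nY^2$. The nodes of one tree are disjoint, so for each $b$ and $j$,
$$
\sum_{R:\,(R,j)\in\mathcal{N}_b}|\hat c_{b,R,j}|\le q^{-1}P_n|Y-\hat f_b|\le K .
$$
Since $\lambda(p+1)\le1$, the fit $\hat f_b$ is a combination of elements of $\mathcal{G}$ whose coefficients have absolute sum at most $bK$.

Fix $b<B$ and a node $(R,j)\in\mathcal{N}_b$. We compare $\hat c=\hat c_{b,R,j}$ with $c=c_{b,R,j}:=\langle f-\hat f_b,g_{R,j}\rangle/P(R)$. By (\ref{eqn:update}) and (E2), the function
$$
\psi=(Y-\hat f_b)g_{R,j}-\hat c\,h_R
\qquad\text{satisfies}\qquad
P_n\psi=0,\quad P\psi=P(R)(c-\hat c).
$$
As $\mathcal{R}$ is closed under intersection, $\psi$ is a combination of the functions in Lemma \ref{lemma:uniform}, with coefficients of absolute sum at most $1+bK+K\le1+BK$. Hence
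$$
|c-\hat c|=\frac{|(P_n-P)\psi|}{P(R)}\le\delta:=\frac{2\xi_n(1+BK)}{q}.
$$

Let $D_b=f-\hat f_b-r_b$, so that $D_0=0$. By (\ref{eqn:update}) and (\ref{eqn:pop}),
$$
D_{b+1}=(I-T_b)D_b+\lambda\sum_{\mathcal{N}_b}(c_{b,R,j}-\hat c_{b,R,j})\,g_{R,j}.
$$
The last term is at most $\lambda(p+1)\delta\le\delta$ in absolute value at every point. Lemma \ref{lemma:contract} under $P$ gives $\norm{D_{b+1}}\le\norm{D_b}+\delta$. Therefore
$$
\max_{b\le B}\norm{D_b}\le B\delta=O_p(B^2\xi_n/q^2)=O_p\left(B^2n^{-2\eta}\sqrt{\log n}\right),
$$
where we used $P_nY^2=O_p(1)$ and $q\le1$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:greedy}}
\begin{proof}
Put $y_0=A$ and $y_{b+1}=\inner{r_b}{T_br_b}^{1/2}$ for $b<B$. By Lemma \ref{lemma:contract}, $\norm{r_b}$ is nonincreasing and $y_1^2+\dots+y_B^2\le\norm{f}^2$. By definition,
\begin{equation}
\label{eqn:form}
\inner{r_b}{T_ar_b}=\lambda\sum_{(R,j)\in\mathcal{N}_a}\frac{\inner{r_b}{g_{R,j}}^2}{P(R)} .
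\end{equation}
Let $s_b=m^{1-\theta/2}S_b$, which is finite by (C4). For all $g\in\mathcal{G}$ and $a,b<B$,
\begin{equation}
\label{eqn:three}
|\inner{r_b}{g}|\le s_b,\qquad
\inner{r_b}{T_ar_b}\le s_b^2,\qquad
\nu\sqrt{\lambda}\,\tau_bs_b\le y_{b+1}.
\end{equation}
The first inequality holds because $\norm{g}\le1$. For the second, $\norm{g_{R,j}}^2\le P(R)$ shows that each summand in (\ref{eqn:form}) is at most $S_b^2P(R)^{\theta-1}$, and the sum of $P(R)^{\theta-1}$ over one tree is at most $m^{2-\theta}$. For the third, take $a=b$ in (\ref{eqn:form}) and keep only the good nodes.

Now take the inner product of $r_b$ with $r_b=(f-f_0)+f_0-\sum_{a<b}T_ar_a$. We have $|\inner{r_b}{f_0}|\le s_by_0$, and Cauchy--Schwarz for the form $\inner{\cdot}{T_a\,\cdot}$ gives $|\inner{r_b}{T_ar_a}|\le s_by_{a+1}$. Since $\norm{r_B}\le\norm{r_b}\le\norm{f}$, we get for every $b<B$
$$
\Delta:=\norm{r_B}^2-\norm{f}\norm{f-f_0}\le s_b(y_0+\dots+y_b).
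$$
Multiply by $\nu\sqrt\lambda\,\tau_b/(b+1)$ and sum over $b<B$. The third inequality in (\ref{eqn:three}), Cauchy--Schwarz and Hardy's inequality give
$$
\nu\sqrt\lambda\,H_B\,\Delta\le\sum_{b<B}y_{b+1}\bar y_b\le2\norm{f}\sqrt{A^2+\norm{f}^2}\le 2\norm{f}(A+\norm{f}),
$$
which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
If $B=O(n^{\eta'})$ with $\eta'<\eta$, and in particular under (C3), Lemma \ref{lemma:track} gives $\|\hat f_B-f\|=\norm{r_B}+o_p(1)$. This proves (a). For (b), fix $\rho>0$. By (C5) there is a nonrandom $f_0\in\mathrm{span}(\mathcal{G})$ with $\norm{f-f_0}\le\rho$. Lemma \ref{lemma:greedy} and (W) give $\norm{r_B}^2\le\rho\norm{f}+o_p(1)$. As $\rho$ is arbitrary, (a) applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cases}}
\begin{proof}
We check (W) using $H_B\ge\log(B+1)\min_b\tau_b$. In case (i), $\tau_b^2\ge\alpha_0^2/m$. In case (ii), $\tau_b^2\ge\alpha_0^4\pi_0$. In case (iii), every node contains an observation, so we may take $m$ to be the number of values of $Z$. The summands of $\tau_b^2$ then range over a fixed finite set of positive numbers.
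\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
\begin{proof}
\emph{The model.} Let $Z$ be uniform on $(0,1]^2$, let $X^1,\dots,X^p$ be uniform on $[-1,1]$, and let $\epsilon\sim N(0,1)$, all independent. Then (C6) holds with $\alpha_0^2=1/3$. Let $f=3$ on the left half $L=\{z^1\le1/2\}$, $f=1$ on the lower right quarter, and $f=-1$ on the upper right quarter. A function of $z$ alone is orthogonal to every $g_{R,j}$ with $j\ge1$. By induction, $r_b$ depends on $z$ alone, and only the nodes with $j=0$ contribute to (\ref{eqn:pop}) and to $S_b$.

\emph{The trees.} Put $k=\lceil\log n\rceil$ and divide the right half into $2k$ vertical strips of width $1/(4k)$. Cutting $L$ and all the strips at $z^2=1/2$ gives a grid of $4k+2$ cells. In each iteration all $p+1$ trees use the same partition. For $b=0$ it consists of $L$, the even numbered strips, and the two halves of each odd numbered strip. For $b\ge1$, choose a rectangle with sides on grid lines that maximizes $|\inner{r_b}{h_R}|/\norm{h_R}^\theta$ among such rectangles, and cut the square along the lines through its four sides. All nodes are unions of cells, so every $r_b$ is constant on cells.

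\emph{Condition (C2).} Each cell has probability at least $1/(8k)$. By Hoeffding's inequality all cells contain at least $n/(16k)$ observations, except with probability at most $(4k+2)\exp(-n/(128k^2))$. This is summable in $n$. So for any $\eta<1/4$, (C2) holds almost surely for all large $n$.

\emph{Condition (C4).} We show that in each iteration some node attains $S_b$. Let $b=0$. If $\theta=2$, the ratio is the absolute value of an average of $f$, so it is largest for $L$. If $\theta=1$, let $R$ have area $u\le1/2$ in the left half and $v\le1/2$ in the right half. Then
$$
\inner{f}{h_R}^2\le9u^2+6uv+v^2\le\tfrac92(u+v)=\tfrac92\norm{h_R}^2,
$$
with equality for $R=L$.

For $b\ge1$ it suffices to show that a grid rectangle attains the supremum over all rectangles. If $\theta=2$, take a cell on which $|r_b|$ is largest. If $\theta=1$, move one side of $R$ between the neighboring grid lines, stopping if it meets the opposite side. Both $\inner{r_b}{h_R}$ and $P(R)$ are affine in its position. So $\inner{r_b}{h_R}^2/P(R)$ is convex in that position, and it tends to zero if $R$ collapses. The four sides can therefore be moved to grid lines, one at a time, without lowering the ratio. We show next that $r_B\ne0$. Hence $S_b>0$ for $b<B$, and (C4) holds with strict inequality, as printed, for every $\nu<1$.

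\emph{The risk.} On the odd strips $r_1=(1-\lambda)f$, and on the even strips $r_1=f$. Pair strip $2i-1$ with strip $2i$, for $i=1,\dots,k$. At each height $z^2$, the values of $r_1$ on the two strips of a pair differ by $\lambda$ in absolute value. Each later iteration uses at most two vertical cuts, so at least $k-2B$ pairs are never separated again. On such a pair every later update changes both strips by the same function of $z^2$, and the difference persists in $r_B$. Two numbers that differ by $\lambda$ have squares summing to at least $\lambda^2/2$. Thus
$$
\norm{r_B}^2\ge(k-2B)\cdot\frac1{4k}\cdot\frac{\lambda^2}{2}\longrightarrow\frac{\lambda^2}{8},
$$
because $B=o(k)$. Lemma \ref{lemma:track} transfers this bound to $\|\hat f_B-f\|^2$.
\end{proof}

\end{document}
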